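# Average reward reinforcement learning reduces to episodic reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal and Agrawal (2025) showed that episodic reinforcement learning is a special case of average reward reinforcement learning with a frequent state. We prove the converse through a black-box reduction. Suppose that all policies reach some unknown state in expected time at most $H_0$. Then any episodic learner with horizon $\tilde O(H_0)$ and regret $\mathcal R(K)$ over $K$ episodes yields expected regret $\tilde O(\mathcal R(\lceil T/H_0\rceil)+H_0)$ on a single trajectory of length $T$. The reduction extends to all uniformly unichain MDPs on general state spaces, including every finite unichain MDP, with a loss polynomial in an averaging time. It preserves the dependence on $T$ up to logarithms, and it uses no resets, value estimates or optimism. Its main idea is to build an almost free reset out of the learner's earlier policies. We also show that a bound on the optimal bias span alone is not enough for such a result.

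## 1 Introduction

Regret minimization in reinforcement learning (RL) has developed along two tracks. In the episodic setting, the environment is reset after a fixed number of steps. In the average reward setting, the agent follows one trajectory forever. Most techniques appear first in the episodic setting and are later adapted to average reward, each with a new algorithm and a new analysis.

The obvious way to avoid this work is to cut the trajectory into episodes of length $N$. A learner that expects a reset, however, spends its long-term advantage near the end of each episode. This costs order $T/N$ overall, so $N$ must grow polynomially with $T$. An episodic bound of $\sqrt{NT}$ then becomes $T^{2/3}$, and $N\sqrt T$ becomes $T^{3/4}$. The learner must also tolerate initial states that depend on its earlier actions.

Agrawal and Agrawal (2025) proposed a common setting for the two tracks: MDPs in which every policy quickly reaches a *frequent state*. They embedded episodic RL in it and showed that $\overline L=\frac1H\sum_{h\le H}L^h$, an average of powers of the Bellman operator, contracts in span. They used this contraction to redesign episodic Q-learning for average reward. Their work raises a general question. Is average reward RL in such MDPs just episodic RL with a short horizon, whatever the algorithm and the function approximation?

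**Our contributions.** We answer this question with a reduction that runs an unmodified episodic learner on episodes whose length grows only polylogarithmically with $T$. The learner needs a guarantee only for a fixed initial distribution, and its policies may behave arbitrarily away from that distribution.

With an unknown frequent state, the reduction loses only logarithmic factors. It also works without a frequent state, provided stationary policies forget their initial state on average, and it then loses a polynomial in the averaging time. A lower bound shows that this parameter cannot be replaced by the optimal bias span.

**Organization.** Section 2 contains the setting, the results and related work. Section 3 describes the reduction, and Section 4 gives the main steps of its analysis. The appendix completes all proofs.

## 2 Our setting and main results

### 2.1 Our setting: uniformly unichain MDPs

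The MDP $\mathcal M$ has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, and transition kernel $P$. Rewards $r_t\in[0,1]$ have mean $R(s_t,a_t)$. Unless stated otherwise, policies may be randomized and history dependent. Functions are bounded and measurable. We write $\mathrm{sp}(f)=\sup f-\inf f$ and $\mu f=\int f\,d\mu$.

**Assumption 1 (Uniformly unichain).** For a known integer $H\ge1$, every stationary policy $\sigma$ satisfies
$$\mathrm{sp}\Big(s\mapsto \mathbb E_s^\sigma\sum_{t=1}^n f(s_t)\Big)\le H\,\mathrm{sp}(f)\qquad\text{for all } f \text{ and } n. \tag{1}$$

This allows periodicity and unreachable states, and it gives no help with exploration. We obtain sharper bounds in two special cases. The first is the setting of Agrawal and Agrawal.

**Assumption 2 (Frequent state).** There are an unknown state $s_0$ and a known integer $H_0\ge1$ such that every policy, from every state, reaches $s_0$ in at most $H_0$ steps in expectation.

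**Assumption 3 (Markov policies forget).** Inequality (1) holds for all non-stationary Markov policies as well.

**Lemma 1.** *A finite MDP satisfies Assumption 1 for some $H$ if and only if it is unichain. Assumption 2 implies Assumption 1 for any $H\ge2H_0$. A mixing time of at most $t_{\rm mix}$ for all stationary policies implies Assumption 1 with $H=2t_{\rm mix}$. The condition $\|P_{s,a}-P_{s',a'}\|_{TV}\le1-1/H$, for all $s\ne s'$ and $a,a'$, implies Assumption 3.*

Let $[Lv](s)=\max_a\{R(s,a)+P_{s,a}v\}$. Under Assumption 1, the optimal gain $\rho^*$ satisfies $LV^*=V^*+\rho^*$ for some $V^*$ with $0\le V^*\le2H$ (Lemma 2). The number of steps $T$ is known, and regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\rho^*-R(s_t,a_t)\big).$$

**The induced episodic MDPs.** For an integer $\kappa$ specified in Section 3.2, set
$$m=2H,\quad q=\frac1m,\quad \ell=6\lceil\log_2(2T)\rceil,\quad J=\kappa\ell,\quad B=4mJ,\quad N=8m\ell .$$
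After each step, the agent tosses an independent coin that produces a *tick* with probability $q$. Ticks divide time into *stages* of mean length $m$.

Given a distribution $\mu$ and a function $v:\mathcal S\to[0,1]$, define the time-homogeneous episodic MDP $\mathcal M[\mu,v]$ of horizon $N$ as follows. Its states are $\bot$ and the pairs $(s,c)$ with $s\in\mathcal S\cup\{\top\}$ and $c\in\{1,\dots,\ell\}$. Each tick decreases the counter $c$ by one.

- An episode starts at $(s,\ell)$ with $s\sim\mu$.
- For $s\in\mathcal S$, the state moves as in $\mathcal M$, and rewards are divided by $4\kappa$. If the counter reaches zero on a move to $s'$, the process goes instead to $(\top,\ell)$ with probability $v(s')$, and to $\bot$ otherwise.
- The process stays at $\top$, earning 1 per step, until the counter reaches zero. It then moves to $\bot$, which is absorbing and pays 0.

Thus $\mathcal M[\mu,v]$ is $\mathcal M$ with a coarse clock and a terminal reward. We call it *induced* if two conditions hold. First, $\mu$ is the state distribution after some policy is run from $s_1$ for finitely many stages. Second, $Bv(s)$ is the expected reward of some policy run from $s$ for $J$ stages, counting only the first $B$ steps. These policies may observe ticks.

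A learner *has regret $\mathcal R$* if, when told $K$, its expected regret over $K$ episodes is at most $\mathcal R(K)$ on every induced MDP. We take $\mathcal R$ to be nondecreasing. A learner is *Markov* if it commits before each episode to a policy that depends only on the step number and the current state.

To use an episodic theorem, its model class must contain the induced MDPs. For tabular and linear MDPs, this multiplies the number of states or the dimension by $O(\log T)$.

### 2.2 Main results

**Theorem 1 (Reduction with logarithmic loss).** *Under Assumption 2, Algorithm 1 converts any learner with regret $\mathcal R$, at horizon $N=O(H_0\log^2(2T))$, into an algorithm with*
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\big(\mathcal R(\lceil T/H_0\rceil)+H_0\big).$$
*Under Assumption 3, the same bound holds for Markov learners, with $H$ in place of $H_0$.*

**Theorem 2 (All uniformly unichain MDPs).** *Under Assumption 1, Algorithm 1 converts any learner with regret $\mathcal R$, at horizon $N=O(H\log(2T))$, into an algorithm with*
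$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\big(H^3\,\mathcal R(\lceil T/H^3\rceil)+H^3\big).$$

In these theorems, $\tilde O$ hides only powers of $\log T$. There is no additive $\sqrt T$ term and no dependence on the state space. An episodic bound $\alpha\sqrt{NK}$ gives the leading term $\alpha\sqrt T$ in Theorem 1 and $H^2\alpha\sqrt T$ in Theorem 2. The reduction stores $\mathrm{poly}(H,\log T)$ copies of the learner.

The following examples use published episodic algorithms without changing them.

**Corollary 1.** *With known deterministic rewards, polynomial-time algorithms achieve the expected regret in Table 1, up to logarithmic factors and additive terms that depend only logarithmically on $T$.*

| Class | Episodic learner | Assumption 2 | Assumption 1 |
|---|---|---|---|
| Tabular, model-free | Li et al. (2021) | $H_0\sqrt{SAT}$ | $H^3\sqrt{SAT}$ |
| Tabular | Zhang et al. (2021) | $\sqrt{H_0SAT}$ | $H^{5/2}\sqrt{SAT}$ |
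| Linear, dimension $d$ | He et al. (2023) | $dH_0\sqrt T$ | $dH^3\sqrt T$ |

*Table 1. Here $S=|\mathcal S|$ and $A=|\mathcal A|$. The first row uses $SA\cdot\mathrm{poly}(H,\log T)$ memory.*

The bound $\sqrt{H_0SAT}$ matches the episodic lower bound of Domingues et al. (2021), transferred by the embedding of Agrawal and Agrawal. The reduction can therefore preserve minimax optimality in all parameters.

The dependence on a parameter such as $H$ is necessary.

**Theorem 3 (Bounded span is not enough).** *For each integer $c\ge2$, there is a family of finite communicating MDPs with $\mathrm{sp}(V^*)\le2$ and the following properties.*

1. *For every choice of the parameters above, one learner has regret $(N+B)^{O(c)}\sqrt{K\log(2K)}$ on all induced MDPs of the family.*
2. *For infinitely many $T$, every algorithm has expected regret $\Omega_c(T^{c/(c+1)})$ on some member of the family.*

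### 2.3 Comparison to related work

Finite-horizon and discounted approximations gave regret of order $T^{3/4}$ for linear MDPs (Wei et al., 2021) and $T^{2/3}$ for Q-learning (Wei et al., 2020). Hong et al. (2025) and Zamir et al. (2026) obtain $\sqrt T$ through discounting. Their effective horizons grow polynomially with $T$, and their algorithms are designed to withstand this. These works need only bounded span, a level of generality that Theorem 3 rules out for our reduction.

For comparison with Table 1, the model-free bound of Agrawal and Agrawal is $\tilde O(H_0^5S\sqrt{AT})$. Under bounded span, Zhang and Xie (2023) obtain the model-free bound $\tilde O(S^5A^2\mathrm{sp}(V^*)\sqrt T)$, and Hong et al. obtain $\tilde O(\mathrm{sp}(V^*)\sqrt{d^3T})$ for linear MDPs. These bounds hold with high probability, whereas ours hold in expectation. Optimal model-based tabular bounds are already known (Boone and Zhang, 2024), so the second row serves only to show tightness.

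The closest reduction is due to Chen et al. (2026). They estimate the optimal Q-function of a finite unichain MDP through discounted problems with a fixed discount factor. Their inner solver must estimate values at all state-action pairs, using a simulator or a behavior policy with full coverage. Our learner reveals only actions, and all exploration counts towards regret. The contraction in Lemma 2 is their Proposition 1, adapted to our assumption with the same argument. A discounted version of the operator appears in Efroni et al. (2018), and Zurek and Chen (2026) prove a related sharpness inequality.

Cohen et al. (2021) reduce stochastic shortest path problems, which have resets, to finite-horizon learning with optimistic algorithms. We borrow forward training from Ross and Bagnell (2010), and the use of roll-outs as terminal values from approximate policy iteration (Bertsekas and Tsitsiklis, 1996). Lemma 4(b) is a turnpike property of the kind used in economic model predictive control (Grüne, 2013).

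## 3 Algorithm design

### 3.1 Algorithm design overview

Define the *gap* of an action by
$$\Delta(s,a)=\rho^*+V^*(s)-R(s,a)-P_{s,a}V^*\in[0,m+1].$$
For every policy and every stopping time $\tau$ of finite mean, optional stopping gives
$$\mathbb E_s\sum_{t\le\tau}r_t=\rho^*\,\mathbb E_s\tau+V^*(s)-\mathbb E_sV^*(s_{\tau+1})-\mathbb E_s\sum_{t\le\tau}\Delta(s_t,a_t). \tag{2}$$
Expected regret therefore equals expected total gap, up to $m$. The expected gap of any one stage is at most $2m$.

Suppose each episode is followed by a *roll-out* that forgets its starting state, and the learner is credited with the roll-out's reward. The term $\mathbb EV^*(s_{\tau+1})$ is then outside the learner's control, so maximizing reward means minimizing total gap. A second forgetting segment, the *roll-in*, gives the next episode an independent initial state.

These segments occupy most of the trajectory, so they must have small gaps themselves. We assemble them from *legs*. A leg is a policy run for one stage, with its memory reset and fresh randomness at each use. Each leg is extracted from an earlier run of the learner.

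An old leg is known to be good only on its training distribution. We must therefore show that the current learner can hand over to it cheaply. For this we use a geometric analogue of $\overline L$. Let $\tau_c$ be the length of $c$ stages, and define
$$[\widetilde Lv](s)=\max_\pi\mathbb E_s^\pi\Big[\sum_{t\le\tau_1}r_t+v(s_{\tau_1+1})\Big].$$

**Lemma 2 (Span contraction).** *Under Assumption 1, $\mathrm{sp}(\widetilde Lv-\widetilde Lv')\le\frac12\mathrm{sp}(v-v')$. Moreover, there are $\rho^*$ and $V^*$ with $0\le V^*\le m$, $LV^*=V^*+\rho^*$ and $\widetilde LV^*=V^*+m\rho^*$.*

By this contraction, the best achievable gap of an episode and its roll-out hardly depends on where the episode starts. In the analysis, we may therefore start it at a distribution from which old legs are known to perform well. No coverage condition is needed.

The other difficulty is that legs must forget. They have memory, so Assumption 1 does not apply to them directly. We show that every leg nevertheless forgets at rate $1/(4H)$. With a frequent state, we obtain a constant rate by switching between stored copies of the learner.

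### 3.2 Algorithm details

The three cases use the following settings.

| Case | $\kappa$ | Legs |
|---|---|---|
| Assumption 1 | $4H$ | plain |
| Assumption 2, with $H:=2000H_0\ell$ | $8$ | spliced |
| Assumption 3, Markov learner | $2$ | plain |

Fix any stationary policy as the *default*. Let $W=2J+\ell$ and $K_j=2^{\lfloor(j-1)/W\rfloor}$.

**Algorithm 1 (Episodic learning on one trajectory).** Set the legs $\pi_{1-W},\dots,\pi_0$ to the default policy. For phases $j=1,2,\dots$:

1. Start a new learner for $K_j$ episodes. Select one of these episodes uniformly at random, without telling the learner.
2. Play $K_j$ rounds, each consisting of the following parts.
   - **Roll-in.** Play $\pi_{j-J},\dots,\pi_{j-1}$ and discard the data.
   - **Episode.** Let the learner act for $\ell$ stages, showing it $(s_t,c_t)$ and $r_t/(4\kappa)$. Withhold the state reached at the last tick. If its $N$ steps run out, finish these stages with the default policy.
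   - **Roll-out.** Play $\pi_{j-2J},\dots,\pi_{j-J-1}$. Let $Y$ be their reward, counting only the first $B$ steps.
   - **Feedback.** If the learner is waiting for a state, report $(\top,\ell)$ with probability $Y/B$ and $\bot$ otherwise. Simulate the rest of its episode.
3. Build $\pi_j$ from the selected episode.

A *snapshot* is a copy of the learner's memory, including the step number and the counter. It defines a policy: let the copy act as though its episode were continuing, using the default policy after step $N$. The *initial snapshot* is taken just before the selected episode begins.

**Plain legs.** The leg is the initial snapshot, run until the first tick.

**Spliced legs.** Let $D=2H_0\ell$. Divide the first $2D(64\ell+1)$ steps of the selected episode into blocks $i=0,\dots,64\ell$ of length $2D$, and take a snapshot before each action. Let $X_i$ be the set of states in the first half of block $i$. Let $Z_i$ be the set of states that occur in the second half of every block $0,\dots,i$.

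If at least $\ell/2$ ticks occur in these steps, or if $Z_{64\ell}$ is empty, fall back to the default leg. Otherwise, at each use the leg draws $i\in\{1,\dots,64\ell\}$ and then $z\in Z_{i-1}$ uniformly. Until the tick, it acts as follows.

1. Follow the initial snapshot until the state is some $x\in X_i$.
2. Follow the snapshot from the first visit to $x$ in block $i$, until the state is $z$.
3. Follow the snapshot from the episode's first visit to $z$.

The construction never needs to identify $s_0$.

## 4 Regret analysis

Theorems 1 and 2 follow from this statement.

**Theorem 4.** *In each case of Section 3.2, and from every initial state,*
$$\mathbb E\,\mathrm{Reg}(T)=O\Big(\kappa^3\ell^4\,\mathcal R\big(\lceil T/(\kappa^2H)\rceil\big)+\kappa^2H\ell^3\Big).$$

We may assume $H\le T$, since the bound is otherwise trivial. Put $\varepsilon=2^{-\ell/2}\le1/(8T^3)$ and $\eta=mJ\varepsilon$. As $J\le8T\ell$, we have $TJ\varepsilon=O(1)$.

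For a leg $\pi$, let $\Phi_\pi(s,\cdot)$ be the distribution of its final state when started at $s$. Call $\pi$ *$\kappa$-forgetting* if any two rows of $\Phi_\pi$ are within total variation distance $1-1/\kappa$. A product of $J$ such kernels contracts span and total variation by a factor of at most $2^{-\ell}$.

**Lemma 3 (Forgetting).**

*(a) The default leg is 2-forgetting. Under Assumption 3, so is every plain leg of a Markov learner.*

*(b) Under Assumption 1, every leg is $4H$-forgetting.*

*(c) Under Assumption 2, condition on any initial snapshot and initial state. With probability $1-O(\varepsilon)$, splicing does not fall back and produces an 8-forgetting leg.*

Imagine playing all legs in order from $s_1$. Define
$$\mu_{-W}=\delta_{s_1},\qquad\mu_i=\mu_{i-1}\Phi_{\pi_i},\qquad e_i=\text{expected gap of $\pi_i$ started from }\mu_{i-1}.$$

We first study an *ideal process* with two changes. Any leg that is not $\kappa$-forgetting is replaced by the default leg. After each roll-in of phase $j$, the state is replaced by an independent draw from $\mu_{j-1}$.

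Given the earlier legs, the learner in phase $j$ now faces exactly the induced MDP $\mathcal M[\mu_{j-1},v_j]$, where $v_j(s)=\mathbb E_sY/B$. For a policy $\pi$ in this MDP, let $\mathrm{reg}(\pi)$ be its suboptimality. Let $C(\pi)$ be the expected gap of its episode and the roll-out, and let $g(\pi)$ be the expected gap of the first $\ell/2$ stages.

**Lemma 4 (Cost of an episode).** *In phase $j$ of the ideal process, every policy $\pi$ satisfies*
$$\text{(a)}\quad C(\pi)\le4\kappa\,\mathrm{reg}(\pi)+\sum_{i=j-W}^{j-J-1}e_i+O(\eta),\qquad\quad\text{(b)}\quad g(\pi)\le4\kappa\,\mathrm{reg}(\pi)+O(\eta).$$

The old errors $e_i$ do not appear in (b). New legs use only the first $\ell/2$ stages, so errors do not compound across phases.

**Lemma 5 (Cost of a new leg).** *In the ideal process, for $j\ge1$,*
$$\mathbb Ee_j=O\big(\kappa\ell\,\mathcal R(K_j)/K_j+\ell\eta\big).$$

We now combine these lemmas. The first roll-in of a phase has expected gap at most $2mJ$. Every later roll-in follows a roll-out, so its starting distribution is within $2^{-\ell}$ of $\mu_{j-J-1}$. Its expected gap is therefore at most $\sum_{i=j-J}^{j-1}e_i+O(\eta)$. Adding Lemma 4(a) and using the learner's guarantee, the expected gap of phase $j$ is at most
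$$4\kappa\,\mathcal R(K_j)+K_j\sum_{i=j-W}^{j-1}\mathbb Ee_i+O(K_j\eta)+2mJ. \tag{3}$$

Let $b\ge0$ be the least integer with $2^b\ge T/(mJ^2)$. Consider the first $j^*=W(b+1)$ phases, and let $n$ be their total number of rounds. Then
$$2^b\le\lceil T/(\kappa^2H)\rceil,\qquad j^*\le W\ell,\qquad n\le2WT,\qquad W\le3J.$$
Each $e_i$ with $i\ge1$ appears in (3) for at most $W$ phases, all of which have $K_j\le2K_i$. The legs with $i\le0$ contribute at most $2mW^2$ in total. By Lemma 5, the sum of (3) over these phases is
$$O\big(j^*W\kappa\ell\,\mathcal R(2^b)+mW^2+mJj^*+nW\ell\eta\big)=O\big(\kappa^3\ell^4\,\mathcal R(2^b)+mJ^2\ell\big). \tag{4}$$
This is the bound of Theorem 4. Appendix B.4 transfers it to the actual process.

## 5 Conclusion

With a frequent state, average reward RL reduces to episodic RL at a logarithmic cost. Together with the embedding of Agrawal and Agrawal, this gives reductions in both directions. The dependence on $T$ is preserved in all uniformly unichain MDPs, but not under bounded span alone. We do not know whether the polynomial loss in Theorem 2 is necessary, or whether knowledge of $H$ can be removed at a comparable cost.

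## Appendix A. Preliminaries

Write $\gamma=1-q$. We use the following fact (Blackwell, 1965). In a discounted MDP with bounded rewards and finitely many actions, one stationary deterministic policy is optimal from all states among all policies. Its value is the unique bounded solution of the Bellman equation.

### A.1 Connections between the assumptions: Proof of Lemma 1

In a finite MDP, if some stationary policy has two recurrent classes, the indicator of one class violates (1) for large $n$. If the MDP is unichain, then $\sum_{t<n}P_\sigma^tf$ differs by a constant from $(I-P_\sigma^n)D_\sigma f$, where $D_\sigma$ is the deviation matrix. This matrix annihilates constants and is continuous on the compact set of stationary policies. Hence (1) holds for some $H$.

Under Assumption 2, take $0\le f\le1$ and put $F_n(s)=\mathbb E_s^\sigma\sum_{t\le n}f(s_t)$. If $\theta$ is the number of steps needed to reach $s_0$, then
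$$F_n(s)=\mathbb E\Big[\sum_{t\le\theta\wedge n}f(s_t)+F_{(n-\theta)_+}(s_0)\Big].$$
Thus $|F_n(s)-F_n(s_0)|\le\mathbb E\theta\le H_0$.

Under the mixing condition, $P_\sigma^{t_{\rm mix}}$ halves the span. Under the one-step condition, each step of a Markov policy multiplies the span by at most $1-1/H$. Summing the geometric series proves the last two claims. ∎

### A.2 Span contraction: Proof of Lemma 2

For a bounded sequence, $\sum_{t\ge1}\gamma^{t-1}x_t=\sum_{n\ge1}q\gamma^{n-1}\sum_{t\le n}x_t$. Every policy satisfying (1) therefore satisfies
$$\mathrm{sp}\Big(s\mapsto q\sum_{t\ge1}\gamma^{t-1}\mathbb E_s^\sigma f(s_t)\Big)\le qH\,\mathrm{sp}(f)=\tfrac12\mathrm{sp}(f). \tag{5}$$

The function $u=\widetilde Lv$ solves $u=L(\gamma u+qv)$. Put $\delta=\widetilde Lv-\widetilde Lv'$ and $f=\gamma\delta+q(v-v')$. Then
$$\min_aP_{s,a}f\le\delta(s)\le\max_aP_{s,a}f.$$
Mixing a minimizing and a maximizing action gives a stationary policy $\sigma$ with $\delta=P_\sigma f$. Hence $\delta=q\sum_{t\ge0}\gamma^tP_\sigma^{t+1}(v-v')$, and (5) proves the contraction.

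Banach's theorem, applied to bounded functions modulo constants, gives $V^*$ and $\rho^*$ with $\widetilde LV^*=V^*+m\rho^*$. Substituting into the equation for $u$ yields $LV^*=V^*+\rho^*$. By (2), $\rho^*$ is the optimal gain.

Finally, $\widetilde L0$ is the discounted value of a stationary policy, so (5) gives $\mathrm{sp}(\widetilde L0)\le H$. Therefore $\mathrm{sp}(V^*)\le\frac12\mathrm{sp}(V^*)+H$. Shifting $V^*$ by a constant gives $0\le V^*\le m$. ∎

### A.3 Length of the stages

By the Chernoff bound, a binomial variable of mean $4c$ is at most $c$ with probability at most $e^{-9c/8}\le2^{-c}$. Thus $\Pr(\tau_c>4mc)\le2^{-c}$. On this event at most $c$ stages remain, so
$$\mathbb E(\tau_c-4mc)_+\le mc\,2^{-c}. \tag{6}$$

## Appendix B. Missing proofs from Section 4

### B.1 Forgetting: Proof of Lemma 3

**Part (a).** Condition on the first transition. The remaining policy is stationary or Markov, respectively, so (5) applies to it. Mixtures of 2-forgetting legs are also 2-forgetting.

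**Part (b).** Fix a set $E\subseteq\mathcal S$. Write a trajectory as $x_0,x_1,\dots$, and let $\theta$ be independent of it with $\Pr(\theta=t)=q\gamma^t$. Define
$$\alpha_1=\inf_{x,\pi}\Pr\nolimits_x^\pi(x_\theta\notin E),\qquad \alpha_2=\inf_{x,\pi}\Pr\nolimits_x^\pi(x_\theta\in E).$$
Conditioning on the first step shows that every leg has $\alpha_2\le\Phi_\pi(s,E)\le1-\alpha_1$ for all $s$. It suffices to prove $\alpha_1+\alpha_2\ge1/(2m)=1/(4H)$.

Both minimizations over policies are discounted problems. Let $\sigma_1$ and $\sigma_2$ be stationary optimizers. Let $\sigma$ follow $\sigma_1$ on $E$ and $\sigma_2$ outside $E$. A union bound gives
$$\Pr\nolimits_x^{\sigma_1}(x_t\notin E\text{ for some }t\le\theta)\le\sum_{t\ge0}\gamma^t\Pr\nolimits_x^{\sigma_1}(x_t\notin E)=m\Pr\nolimits_x^{\sigma_1}(x_\theta\notin E).$$
The policies $\sigma$ and $\sigma_1$ agree while the state is in $E$. Hence $\Pr_x^\sigma(x_\theta\in E)\ge1-m\Pr_x^{\sigma_1}(x_\theta\notin E)$. Symmetrically, $\Pr_y^\sigma(x_\theta\in E)\le m\Pr_y^{\sigma_2}(x_\theta\in E)$.

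Since $\sigma$ is stationary, (5) says that the two left-hand sides differ by at most $1/2$. Optimizing over $x$ and $y$ gives $1-m(\alpha_1+\alpha_2)\le1/2$, as required.

**Part (c).** For the analysis, extend the episode with the default policy if it ends before the last block. The blocks contain at most $130D\ell$ steps, and $Dq=1/2000$. The probability of at least $\ell/2$ ticks is therefore at most $(260eDq)^{\ell/2}\le\varepsilon$.

By Markov's inequality, any $2H_0$ consecutive states include $s_0$ with conditional probability at least $1/2$. So every half-block contains $s_0$, except with probability at most $130\ell\,2^{-\ell}=O(\varepsilon)$. In that case $s_0$ belongs to every $X_i$ and every $Z_i$.

Say that block $i\ge1$ *shrinks* if $|Z_i|<\frac78|Z_{i-1}|$. Since $|Z_0|\le D\le T$, at most $1+\log_{8/7}D\le\ell$ blocks shrink. Call a block *bad* if, before some action in its first half, the conditional probability that it shrinks exceeds $1/8$.

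Each bad block is recognized at a stopping time, when the outcomes of earlier blocks are known. It then shrinks with conditional probability greater than $1/8$. List these outcomes in order, and pad the list with independent coins of bias $1/8$. The number of successes among the first $32\ell$ entries stochastically dominates $\mathrm{Bin}(32\ell,1/8)$. Consequently,
$$\Pr(\text{at least }32\ell\text{ bad blocks})\le\Pr\big(\mathrm{Bin}(32\ell,1/8)\le\ell\big)\le2^{-\ell}.$$

Fix an episode outside these three exceptional events. There is no fallback, and at least half of the blocks $1,\dots,64\ell$ are not bad. Let $p_s(i,z)$ be the probability that the leg, started at $s$ with choices $(i,z)$, reaches its third part before the tick.

Suppose block $i$ is not bad. Since $s_0\in X_i$, the first switch occurs before the tick with probability at least $1-qH_0$, independently of $z$. The leg then runs a fresh continuation of the stored episode from a time in the first half of block $i$.

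Imagine running this continuation to the end of the block. With probability at least $7/8$ the block does not shrink, and the continuation then visits at least $7/8$ of $Z_{i-1}$. A tick interrupts it with probability at most $2Dq$. Hence, for every $s$,
$$\mathbb E_z\,p_s(i,z)\ge1-qH_0-\tfrac18-\tfrac18-2Dq\ge\tfrac58.$$

Once the third part begins, the distribution of the final state depends only on $z$, because stage lengths are memoryless. Thus $\Phi_\pi(s,\cdot)$ and $\Phi_\pi(s',\cdot)$ have common mass at least
$$\mathbb E_{i,z}\min\{p_s(i,z),p_{s'}(i,z)\}\ge\tfrac12\big(\tfrac58+\tfrac58-1\big)=\tfrac18. \qquad ∎$$

### B.2 Cost of an episode: Proof of Lemma 4

Write $\mu=\mu_{j-1}$ and $v=v_j$. Let $w(s)\in[0,2mJ]$ be the expected gap of the roll-out from $s$, and let $\Phi$ be its kernel. By (2) and (6),
$$Bv=mJ\rho^*+V^*-w-\Phi V^*-\xi,\qquad0\le\xi\le mJ2^{-J},$$
where $\xi$ is the expected reward after step $B$. Since $\mathrm{sp}(\Phi V^*)\le m2^{-\ell}$, we obtain $\mathrm{sp}(Bv-V^*+w)=O(\eta)$.

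Let $\mathrm{Val}(\pi)$ be the value of $\pi$ in $\mathcal M[\mu,v]$, and let $\mathrm{Val}_\infty(\pi)$ be its value without the cutoff at step $N$. Entering $(\top,\ell)$ is then worth $m\ell=B/(4\kappa)$. Using (2) again,
$$\begin{aligned}4\kappa\,\mathrm{Val}_\infty(\pi)&=\mathbb E\Big[\sum_{t\le\tau_\ell}r_t+Bv(s_{\tau_\ell+1})\Big]\\&=m\ell\rho^*+\mu V^*-C(\pi)+\mathbb E\big[(Bv-V^*+w)(s_{\tau_\ell+1})\big].\end{aligned}$$
No reward arrives after $2\ell$ stages, so (6) gives $0\le\mathrm{Val}_\infty-\mathrm{Val}\le2m\ell\,2^{-2\ell}$. Thus $4\kappa\,\mathrm{Val}(\pi)+C(\pi)$ is independent of $\pi$ up to $O(\eta)$, however $\pi$ acts after step $N$.

Let $U_c(s)$ be the least expected gap of $c$ stages started at $s$ and followed by the roll-out. Comparing $\pi$ with a policy that attains $U_\ell$ gives
$$C(\pi)\le\mu U_\ell+4\kappa\,\mathrm{reg}(\pi)+O(\eta). \tag{7}$$
By (2), $U_c=\widetilde L^cV^*-\widetilde L^c(V^*-w)$. Lemma 2 therefore gives
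$$\mathrm{sp}(U_c)\le2^{-c}\,\mathrm{sp}(w)\le2mJ\,2^{-c}. \tag{8}$$

**Part (a).** By (8), $\mu U_\ell\le\mu_{j-W-1}U_\ell+O(\eta)$. Starting from $\mu_{j-W-1}$, one way to play $\ell$ stages is to use the legs $\pi_{j-W},\dots,\pi_{j-2J-1}$. The roll-out continues this same sequence, so every leg $\pi_i$ starts from $\mu_{i-1}$. Hence
$$\mu_{j-W-1}U_\ell\le\sum_{i=j-W}^{j-J-1}e_i .$$
Substituting into (7) proves (a).

**Part (b).** Conditioning on the history after $\ell/2$ stages gives $C(\pi)\ge g(\pi)+\inf U_{\ell/2}$. Playing zero-gap actions for $\ell/2$ stages gives $\mu U_\ell\le\sup U_{\ell/2}$. Now apply (7), and (8) with $c=\ell/2$. ∎

### B.3 Cost of a new leg: Proof of Lemma 5

Let $\pi$ be the initial snapshot. The selected episode is uniform and independent of the learner, so $\mathbb E\,\mathrm{reg}(\pi)\le\mathcal R(K_j)/K_j$. For a plain leg, $e_j\le g(\pi)$, and Lemma 4(b) proves the claim.

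For a spliced leg, condition on $\pi$ and the earlier legs. For each step $t$ in the first $\ell/2$ stages of the selected episode, let $g_t\in[0,2m]$ be the conditional expected gap from step $t$ until the next tick. Stopping at the first such $t$ with $g_t>x$ gives
$$x\Pr\big(\sup\nolimits_tg_t>x\big)\le g(\pi).$$
Integrating this tail bound over $x\in[2m2^{-\ell},2m]$ yields $\mathbb E\sup_tg_t\le\ell\,g(\pi)+2m2^{-\ell}$.

Gaps are nonnegative, so the first part of the leg has expected gap at most $g(\pi)$. Each of the other two parts starts a stored snapshot at the state where it was taken, and so has expected gap at most $\sup_tg_t$. By Lemma 3(c), a fallback or replacement has probability $O(\varepsilon)$, and in that case $e_j\le2m$. The conditional mean of $e_j$ is therefore at most $(1+2\ell)g(\pi)+O(\eta)$. Lemma 4(b) completes the proof. ∎

### B.4 Proof of Theorem 4

Run the algorithm for exactly $j^*$ phases, and let $G$ be their total gap. The last $W$ phases contain $x=W^22^b\ge\max\{4qT,4\ell\}$ stages. The probability of at least $x$ ticks in $T$ steps is at most $(eqT/x)^x\le(e/4)^{4\ell}\le2^{-\ell}$. Since gaps are nonnegative, (2) gives
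$$\mathbb E\,\mathrm{Reg}(T)\le\mathbb EG+m+T(m+1)2^{-\ell}=\mathbb EG+O(m).$$

It remains to compare the actual and ideal processes. Define the *record* of a run to be its history with the interior of each roll-in deleted. The algorithm never uses the deleted data.

Replace the gap of each roll-in by its expectation given its first state and its legs. Replace the gap of each episode and roll-out by its expectation given the first state, the learner's memory and the legs. The resulting sum $\widehat G$ is a function of the record and lies in $[0,2mWn]$. In both processes, $\mathbb E\widehat G=\mathbb EG$.

Couple the two records step by step. While they agree, all legs are $\kappa$-forgetting. Given the past, an actual roll-in in phase $j$ then ends within total variation distance $2^{-\ell}=\varepsilon^2$ of $\mu_{j-1}$. By Lemma 3, each new leg needs replacement with probability $O(\varepsilon)$. The records thus differ with probability at most $n\varepsilon^2+O(j^*\varepsilon)$.

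The two values of $\mathbb EG$ consequently differ by at most
$$2mWn\big(n\varepsilon^2+O(j^*\varepsilon)\big)=O(mJ^2\ell),$$
where we used $TJ\varepsilon=O(1)$. Combining this with (4) proves the theorem. ∎

## Appendix C. Applications: Proof of Corollary 1

If $\mathcal R(K)=\tilde O(\alpha\sqrt{NK}+\beta)$, Theorem 4 gives
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\big(\kappa^2\alpha\sqrt T+\kappa^3(\alpha\sqrt H+\beta)+\kappa^2H\big). \tag{9}$$
We use three published regret bounds, all achieved in polynomial time. They hold with high probability, and failure probability $1/(NK)$ turns them into bounds in expectation.

- Li et al. (2021) obtain $\tilde O(\sqrt{N^3S'AK}+N^6S'A)$ with $S'$ states, using $O(NS'A)$ memory.
- Zhang et al. (2021) obtain $\tilde O(\sqrt{S'AK}+S'^2A)$ in time-homogeneous MDPs with total reward at most 1. Rescaling multiplies this by $N$.
- He et al. (2023) obtain $\tilde O(d'\sqrt{N^3K}+d'^7N^8)$ in linear MDPs of dimension $d'$.

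An induced tabular MDP is time-homogeneous and has $S'=(S+1)\ell+1$ states.

In a linear MDP, $P_{s,a}=\langle\phi(s,a),\vartheta(\cdot)\rangle$ and $R$ is linear in $\phi$. The usual normalization is $\|\phi\|_2\le1$ and $\|\int f\,d\vartheta\|_2\le\sqrt d$ whenever $|f|\le1$. Give $((s,c),a)$ the feature that has $\phi(s,a)$ in the $c$-th of $\ell$ blocks. Give each of the $\ell+1$ added states its own coordinate.

The transition from $(s,1)$ to $(\top,\ell)$ has probability $q\langle\phi(s,a),\int v\,d\vartheta\rangle$, and the other transitions and rewards are linear in the same way. Each block integrates a function bounded by 1, so the normalization is preserved with $d'=(d+1)\ell+1$.

Substituting $\alpha=N\sqrt{S'A}$, $\alpha=\sqrt{NS'A}$ and $\alpha=d'N$ into (9) gives Table 1. ∎

## Appendix D. Bounded span is not enough: Proof of Theorem 3

For $k\ge1$, put $\lambda=2^k$. Take a complete binary tree of depth $ck$, in which the two actions select a child. Each of its $\lambda^c$ leaves is the first state of a corridor of $\lambda$ states. In a corridor both actions move forward, and the last state leads to the root. The last state of one marked corridor pays 1, and all other states pay 0. The family contains these MDPs for every $k$ and every marked corridor.

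Each cycle from the root has length $\Lambda=ck+\lambda$. Let $\mathrm{dist}(s)<2\Lambda$ be the distance from $s$ to the paying state. Then $\rho^*=1/\Lambda$ and $V^*=-\mathrm{dist}/\Lambda$ solve the Bellman equation, so $\mathrm{sp}(V^*)\le2$.

**Part 1.** The first $\lambda$ rewards are determined by the starting state, whatever actions are taken. The return of an induced MDP involves only the first $N+B$ rewards of $\mathcal M$ and independent coins. If $N+B\le\lambda$, all policies therefore have the same value, and every learner has zero regret.

Otherwise, the induced MDP has $S'=(N+B)^{O(c)}$ states. The Q-learning algorithm of Jin et al. (2018) has expected regret $O(\sqrt{N^5S'AK\log(S'ANK)})$. It thus satisfies the claimed bound in both cases.

**Part 2.** Start at the root, choose the marked corridor uniformly, and take $T=\Lambda\lambda^c/2$. The agent completes $\lambda^c/2$ cycles and observes only zero rewards until it tries the marked corridor. It ever does so with probability at most $1/2$, so its expected reward is at most $\lambda^c/4$.

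Since $T\rho^*=\lambda^c/2$, the expected regret is at least $\lambda^c/4$ for some marked corridor. Finally, $T\le(c+1)\lambda^{c+1}$, so this regret is $\Omega_c(T^{c/(c+1)})$. ∎
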